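# MINIMAX TESTING IN VARYING COEFFICIENT ADDITIVE MODELS WITH HEAVY-TAILED PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study tests of a parametric form for one coefficient function, of Hölder smoothness $\beta$, in a varying coefficient additive model. The observations are independent, the errors are normal, the smoothing variables have a conditional density bounded above and below, and all coefficient functions have smoothness above $1/2$. We show that Ingster's rate $n^{-2\beta/(4\beta+1)}$, the accepted benchmark, can be beaten by a power of $n$ even when all predictors have finite variance. Let $T_s$ be the predictor that multiplies the tested function. If large values of $T_s$ do not force the other predictors to be large, Ingster's rate is minimax if and only if $P(|T_s|\ge t)=O(t^{-2-1/(2\beta)})$, and we find the exact rate for every polynomial tail. For predictors of multivariate $t$ type, with known design law and variance function, we find the minimax exponent for every dimension and tail index. For indices below two, this result requires the other coefficient functions to be at least as smooth as the tested one. For such predictors the oracle property can fail, even when there is no concurvity and the nuisance functions are smoother than the tested function.

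*Key words and phrases:* Heavy tails, minimax separation rate, oracle property, specification testing, varying coefficient models.

## 1. Introduction

Varying coefficient models, introduced by Hastie and Tibshirani (1993), keep the form of a linear regression and let each slope change with a covariate. In the additive version one observes $(\mathbf X^i,\mathbf T^i,Y^i)$, $1\le i\le n$, with

$$Y^i=\sum_{j=1}^d f_j(X_j^i)T_j^i+\sigma(\mathbf X^i,\mathbf T^i)\epsilon^i. \tag{1.1}$$

Each $f_j$ can be estimated at the univariate rate, by marginal integration (Yang et al. (2006)) or by smooth backfitting (Lee, Mammen, and Park (2012)).

Park, Hwang, and Park (2011) proposed a test of the hypothesis that one function $f_s$ belongs to a parametric family. For alternatives of smoothness $\beta$, it detects departures of $L_2$ size $n^{-2\beta/(4\beta+1)}$, the rate that Ingster (1993) found in white noise. They stated, without proof, that no test does better. For independent data and constant $\sigma$, their moment condition on $\mathbf T$ asks only for slightly more than a finite variance.

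The same rate serves as the benchmark for generalized likelihood ratio tests in varying coefficient and additive models (Fan, Zhang, and Zhang (2001), Fan and Jiang (2005)). It has been proved optimal in ordinary regression, where no predictor multiplies the function (Guerre and Lavergne (2002), Ingster and Sapatinas (2009)). One therefore expects the rate in (1.1) to be determined by smoothness. The oracle property in estimation (Horowitz, Klemelä, and Mammen (2006), Wahl (2014)) also suggests that nuisance functions as smooth as $f_s$ cost nothing.

We show that both expectations can fail, and we determine the true rates. We work with independent observations, normal errors, smoothness above $1/2$, and a conditional density of $\mathbf X$ given $\mathbf T$ that is bounded above and below. Put

$$G(t)=P(|T_s|\ge t),\qquad a_*=2+\frac1{2\beta},$$

so that Ingster's rate is $n^{-1/a_*}$.

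Suppose first that large values of $T_s$ do not force the other $T_j$ to be large. Then Ingster's rate is minimax if and only if $G(t)=O(t^{-a_*})$. For $G(t)\asymp t^{-a}$ we obtain the exact rate for every $a>0$, and it is $n^{-1/a}$ when $2<a<a_*$. Thus the lower bound stated by Park, Hwang, and Park (2011) is correct as a worst case over designs, but false for some of the designs they allow.

The reason is that one observation measures $f_s(X_s^i)$ with an error of order $1/|T_s^i|$. The few largest predictors give spot checks of accuracy $n^{-1/a}$ at random points. These cannot reconstruct a function, but they can refute a hypothesis. For $2<a<a_*$ they decide the testing problem, although they carry a vanishing share of the Fisher information.

Suppose next that the predictors are large together, as under a multivariate $t$ law. The nuisance functions then contaminate the spot checks. We find the minimax exponent for a known design law and variance function, assuming for $a<2$ that the nuisance functions are at least as smooth as $f_s$. The exponent depends on $d$ and on the smoothness of the nuisance functions, and it shows when the oracle property holds.

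Several related ideas are known.

- Infinite variance speeds up parametric estimation (Davis, Knight, and Liu (1992)), and extreme regressors underlie identification at infinity (Chamberlain (1986)).
- The trade-off between many rough and a few precise measurements appears in the biased coin problem (Jamieson, Haas, and Recht (2016)).
- Our thresholds resemble the multiscale calibration of Dümbgen and Spokoiny (2001), and one of our statistics adapts the idea of Breusch and Pagan (1979).
- Our lower bounds build on the mixture method of Ingster and Suslina (2003).

To our knowledge, the effect of predictor tails on the testing rate in (1.1) has not been determined before.

Section 2 defines the test. Section 3 gives the criterion for Ingster's rate and the exact rates, and Section 4 treats jointly heavy tails. The assumptions and proofs are in Section 5.

## 2. Proposed Test

We test $H_0:f_s\in\{g_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$. The function $f_s$ lies in a Hölder ball of order $\beta$ and radius $B$, and the other $f_j$ lie in one of order $\gamma$ and the same radius. Write $\Delta_\theta=f_s-g_\theta$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$.

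Fix $0<\alpha<1/2$. The *minimax separation* $r_n^*$ is the infimum of those $r$ for which some test has level $\alpha$, and has power at least $1-\alpha$ whenever $\inf_\theta\|\Delta_\theta\|\ge r$. Both requirements are uniform over the Hölder balls. In this definition the design law and $\sigma$ are fixed and known. The test of this section uses them only through bounds on constants.

We construct two confidence sets for $\theta$. For the first, split the sample in half. On each half, fit (1.1) by least squares with weights $\max(1,|\mathbf T^i|)^{-2}$, taking every $f_j$ to be constant on each of $\lceil n/\log^2n\rceil$ equal cells. Call the resulting estimators of $f_s$ $\hat f_s^{(1)}$ and $\hat f_s^{(2)}$. Let $\Pi_D$ be the orthogonal projection onto piecewise polynomials of degree less than $\beta$ on $D$ equal cells. For a large constant $A$, put

$$U_n(\theta)=\big\langle\Pi_D(\hat f_s^{(1)}-g_\theta),\,\Pi_D(\hat f_s^{(2)}-g_\theta)\big\rangle,\qquad \hat\Theta_1=\{\theta:U_n(\theta)\le A\sqrt D/n\}.$$

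The second set involves no smoothing. For a constant $M$, let $\mathcal I=\{i:\max_{j\ne s}|T_j^i|\le M\}$. Rank the members of $\mathcal I$ by decreasing $|T_s^i|$, breaking ties by index, and let $l(i)$ be the rank of $i$. Put

$$z_l=dBM+\{2\log(8l^2/\alpha)\}^{1/2},$$

$$\hat\Theta_2=\{\theta:|Y^i-g_\theta(X_s^i)T_s^i|\le z_{l(i)}\text{ for all }i\in\mathcal I\}.$$

We normalize so that $\sigma\le1$. If $f_s=g_\theta$, conditioning on the predictors gives, for every $n$,

$$P(\theta\notin\hat\Theta_2)\le\sum_{l\ge1}\frac{\alpha}{4l^2}<\frac\alpha2. \tag{2.1}$$

The proposed test is

$$\text{reject }H_0\text{ if }\hat\Theta_1\cap\hat\Theta_2=\emptyset. \tag{2.2}$$

## 3. Minimax Rates

### 3.1. When Ingster's rate is optimal

The following condition holds if $T_s$ is independent of the other $T_j$, or if these are bounded. It supplies the constant $M$ in the test.

**(B1)** For some $M$ and all $t$, $P(\max_{j\ne s}|T_j|\le M,\ |T_s|\ge t)\ge G(t)/M$.

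**Theorem 1.** *Assume* (A1)–(A4) *of Section 5.1.*

(i) *One has $r_n^*=O(n^{-2\beta/(4\beta+1)})$, with no moment condition on $\mathbf T$.*

(ii) *If $G(t)=O(t^{-a_*})$, then $r_n^*\asymp n^{-2\beta/(4\beta+1)}$.*

(iii) *If* (B1) *holds and $\sup_t t^{a_*}G(t)=\infty$, then $\liminf_n n^{2\beta/(4\beta+1)}r_n^*=0$.*

The theorem needs no regularity of the tail $G$. The smoothness required of the nuisance functions does not grow with $d$.

### 3.2. Polynomial tails

Define

$$r_n(a)=\begin{cases}n^{-2\beta/(4\beta+1)},&a\ge a_*,\\ n^{-1/a},&2<a<a_*,\\ \{(\log n)^{a/2}/n\}^{(2\beta+1)/(2a\beta+2)},&0<a\le2.\end{cases}$$

**Theorem 2.** *Assume* (A1)–(A4) *and* (B1)*, and let $G(t)\asymp t^{-a}$ for $t\ge1$, where $a>0$. Then $r_n^*\asymp r_n(a)$. The test* (2.2) *with $D=\lceil n^{2/(4\beta+1)}\rceil$ attains this rate without knowledge of $a$. For $a<a_*$, so does the test that rejects when $\hat\Theta_2=\emptyset$.*

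The last test has no bandwidth, does not use $\beta$ or $\gamma$, and is valid for every $n$.

**Example 1.** Let $\beta=p+1$ for an integer $p\ge1$, let $\sigma\equiv1$, and let $\mathbf X$ be uniform and independent of $\mathbf T$. Take independent $T_j$, standard normal for $j\ne s$, and give $T_s$ a Student law with $a$ degrees of freedom, where $2<a<2+1/(2p+2)$. This design meets the conditions of Park, Hwang, and Park (2011). Yet $r_n^*\asymp n^{-1/a}$, which is polynomially smaller than their rate $n^{-(2p+2)/(4p+5)}$. There is no such gain in estimation, where the usual Kullback–Leibler lower bound involves only $ET_s^2$.

**Example 2.** Heteroscedasticity can produce the same effect with light tails. Take $d=2$, $s=1$, $T_1\equiv1$, $T_2\sim N(0,1)$, $\sigma=|T_2|$, and $\mathbf X$ as above. Dividing (1.1) by $|T_2|$ gives a model covered by Theorem 2 with $a=1$. For $\beta=2$ the rate is $(\sqrt{\log n}/n)^{5/6}$ instead of $n^{-4/9}$.

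## 4. Jointly Heavy Tails

### 4.1. The minimax exponent

We now replace (B1) by a condition that holds for the multivariate $t$ law with $a$ degrees of freedom.

**(B2)** $d\ge2$, and the density of $\mathbf T$ lies between two positive multiples of $(1+|\mathbf t|)^{-a-d}$, where $a>0$.

Again $G(t)\asymp t^{-a}$. With $\bar a=\min(a,2)$, put

$$\delta_n=n^{-\gamma/(\bar a\gamma+1)},\qquad m_n=\max(1,n\delta_n^a),\qquad \kappa=\min(a+d-1,4),\qquad \tau_n=\delta_nm_n^{-1/\kappa}.$$

**Theorem 3.** *Assume* (A1)–(A4) *and* (B2)*. If $a<2$, assume also that $\gamma\ge\beta$. Then*

$$r_n^*=n^{o(1)}\max\big[\,r_n(a),\ \min\{n^{-2\beta/(4\beta+1)},\tau_n\}\,\big].$$

*The test that attains this exponent depends on $a$, $\beta$ and $\gamma$. It uses the design density and $\sigma$, beyond bounds on constants, only if $a<a_*$ and $a+d>5$.*

Here $\delta_n$ is the accuracy with which the nuisance functions can be estimated. For about $n\delta_n^a$ observations, this estimation error outweighs the noise. Such an observation is a good spot check only if $\mathbf T^i$ points nearly along the $s$th axis, and this raises the effective tail index from $a$ to $a+d-1$. When the effective index exceeds four, it is better to regress squared residuals on $T_s^2$, which explains the cap in $\kappa$.

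### 4.2. The oracle property

If the $f_j$, $j\ne s$, were known, the rate would be $r_n(a)$. Indeed, the lower bounds of Theorem 2 are proved with these functions fixed, and after subtracting them the upper bounds apply with $d=1$. We say that the *oracle property* holds if $r_n^*=n^{o(1)}r_n(a)$.

**Corollary 1.** *Assume the conditions of Theorem 3.*

(i) *For $a>2$, the oracle property holds if and only if $a\ge2+\min\{1/(2\beta),1/\gamma\}$.*

(ii) *For $\gamma=\beta$, it fails if and only if $3-d<a<a_*$.*

Thus, however smooth the nuisance functions are, the oracle property fails for some design with finite variances. Table 1 gives numerical values.

Table 1. The limit of $-\log r_n^*/\log n$ for $\beta=\gamma=2$.

| Design | $a=1$ | $a=1.5$ | $a=2$ | $a=2.1$ | $a\ge2.25$ |
|---|---|---|---|---|---|
| (B1), or oracle | 0.833 | 0.625 | 0.500 | 0.476 | 0.444 |
| (B2), $d=2$ | 0.833 | 0.600 | 0.467 | 0.452 | 0.444 |
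| (B2), $d=3$ | 0.778 | 0.571 | 0.450 | 0.444 | 0.444 |
| (B2), $d\ge4$ | 0.750 | 0.563 | 0.450 | 0.444 | 0.444 |

Theorem 3 leaves three matters open: the factor $n^{o(1)}$, the case $a<2$ with $\gamma<\beta$, and the cost of an unknown design law or variance function when $a+d>5$. Dependent observations are not treated in this paper.

## 5. Technical Details

### 5.1. Assumptions

With $p=\lceil\beta\rceil-1$, let $\mathcal H(\beta,B)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,p$ are bounded by $B$ and which satisfy $|f^{(p)}(x)-f^{(p)}(x')|\le B|x-x'|^{\beta-p}$. We assume the following for some constant $C_0$.

**(A1)** The triples $(\mathbf X^i,\mathbf T^i,\epsilon^i)$ are i.i.d. The errors are $N(0,1)$ and independent of the predictors, and $1/C_0\le\sigma\le1$.

**(A2)** Given $\mathbf T$, the vector $\mathbf X\in[0,1]^d$ has a density with values in $[1/C_0,C_0]$. The law of $\mathbf T$ is not concentrated on a proper linear subspace.

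**(A3)** $f_s\in\mathcal H(\beta,B)$ and $f_j\in\mathcal H(\gamma,B)$ for $j\ne s$, where $\beta,\gamma>1/2$.

**(A4)** $\Theta$ is compact, $g_\theta\in\mathcal H(\beta,B/2)$, and

$$|\theta-\theta'|/C_0\le\|g_\theta-g_{\theta'}\|\le\|g_\theta-g_{\theta'}\|_\infty\le C_0|\theta-\theta'|.$$

Below, $n$ is large and $L=\log n$. The positive constants $c$ and $C$ do not depend on $n$ or on the $f_j$. For $\Delta\in\mathcal H(\beta,2B)$,

$$\|\Delta-\Pi_D\Delta\|_\infty\le CD^{-\beta},\qquad\|\Delta\|_\infty\le C\|\Delta\|^{2\beta/(2\beta+1)}. \tag{5.1}$$

The first bound follows from Taylor's theorem. The second follows from the first and $\|\Pi_D\Delta\|_\infty\le C\sqrt D\|\Delta\|$, by optimizing over $D$.

We also use a fact about identically distributed variables $W_i\ge0$. If $\kappa'<4$, then

$$nP(W_i^{1/2}>w)\le C(w_n/w)^{\kappa'}\text{ for all }w>0\quad\Longrightarrow\quad\sum_iW_i^2=O_p(w_n^4). \tag{5.2}$$

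To see this, truncate $W_i^{1/2}$ at a large multiple of $w_n$ and apply Markov's inequality.

### 5.2. Proof of Theorem 1

**Lemma 1.** *There are constants $A$ and $C_1$ such that the following holds for any sequence $n^c\le D\le n$ and all large $n$. If $f_s=g_\theta$, then $P(\theta\notin\hat\Theta_1)\le\alpha/2$. For any $f_s$, with probability at least $1-\alpha/2$, the set $\hat\Theta_1$ contains no $\theta$ with $\|\Pi_D\Delta_\theta\|\ge C_1D^{1/4}n^{-1/2}$.*

**Proof.** Let $\tilde{\mathbf T}=\mathbf T/\max(1,|\mathbf T|)$. For functions $u_j$ with integrals $\bar u_j$, (A2) gives

$$E\Big\{\sum_ju_j(X_j)\tilde T_j\Big\}^2\ge c\sum_j\|u_j-\bar u_j\|^2E\tilde T_j^2+cE\Big(\sum_j\bar u_j\tilde T_j\Big)^2\ge c\sum_j\|u_j\|^2.$$

In an orthonormal basis of step functions, the rows of the weighted design matrix $\mathbf Z$ of a half-sample have squared length at most $Cn/L^2$.

We use the matrix Chernoff inequality (Tropp (2012), Theorem 1.1). Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose mean has smallest eigenvalue $\mu$. The smallest eigenvalue of the sum is below $\mu/2$ with probability at most $Ne^{-\mu/(8R)}$. Hence $\mathbf Z^\top\mathbf Z\succeq cnI$ on both halves with probability tending to one, and we condition on such a design.

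The least squares map then has norm at most $Cn^{-1/2}$. Since $\beta,\gamma>1/2$, the step functions approximate every $f_j$ uniformly to within $n^{-1/2}$. So $\zeta_l=\Pi_D(\hat f_s^{(l)}-f_s)$, $l=1,2$, are independent Gaussian elements of a space of dimension at most $CD$. Their means have norm at most $Cn^{-1/2}$, and their covariances are at most $Cn^{-1}I$. It follows that

$$E\|\zeta_l\|^2\le CD/n,\qquad E\langle\zeta_1,\zeta_2\rangle^2\le CD/n^2.$$

Choose $A$ so that $|\langle\zeta_1,\zeta_2\rangle|\le A\sqrt D/n$ with probability at least $1-\alpha/4$. With $u_\theta=\Pi_D\Delta_\theta$,

$$U_n(\theta)=\|u_\theta\|^2+\langle u_\theta,\zeta_1+\zeta_2\rangle+\langle\zeta_1,\zeta_2\rangle.$$

This proves the first claim. Gaussian tail bounds on an $n^{-1}$-net of $\Theta$, together with $\|\zeta_l\|=O_p(1)$, show that with probability tending to one

$$|\langle u_\theta,\zeta_1+\zeta_2\rangle|\le L(n^{-1/2}\|u_\theta\|+n^{-1})\quad\text{for all }\theta.$$

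Since $L=o(D^{1/4})$, the second claim holds with $C_1=3\sqrt A$. ∎

All our lower bounds use the following prior for $f_s$. Let $\phi$ be a nonzero smooth function supported in $(0,1)$, and put $\phi_b(x)=\phi(Dx-b+1)$ and $h=D^{-\beta}$. Scale $\phi$ so that $|\phi|\le1$ and

$$\Delta=h\sum_{b=1}^D\omega_b\phi_b\in\mathcal H(\beta,B/2)\quad\text{for all }D\text{ and all }|\omega_b|\le1.$$

Write $D=qJ$ and divide the cells into $q$ blocks of $J$ cells. Independently in each block, choose one cell uniformly and give its $\omega_b$ a random sign. The other $\omega_b$ are zero. Put $f_s=g_{\theta_0}+\Delta$ for a fixed $\theta_0$. The norm $\rho=\|\Delta\|=h\|\phi\|J^{-1/2}$ is nonrandom, and $E\langle\Delta,u\rangle^2\le\rho^2\|u\|^2/D$ for every $u$.

By (A4), the functions $g_\theta-g_{\theta_0}$ of norm at most $3\rho/2$ have a $\rho/4$-net of bounded size. If $\|\Delta_\theta\|<\rho/2$ for some $\theta$, then some $u$ in this net has $\|\Delta-u\|\le3\rho/4$, so that $\langle\Delta,u\rangle\ge\rho^2/4$. By Chebyshev's inequality this has probability $O(1/D)$. Consequently, $r_n^*\ge\rho/2$ for large $n$ whenever $D\to\infty$ and the total variation distance between the null law and the mixture tends to zero.

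**Lemma 2.** *Give the $f_j$, $j\ne s$, a centered Gaussian prior, possibly degenerate, under which* (A3) *holds with probability tending to one. Let $\Sigma$ be the covariance matrix of the responses given the predictors and $f_s$. Suppose that $\Sigma\succeq c\,\mathrm{diag}(v_i)$ with probability tending to one, where the $v_i>0$ are functions of the predictors other than $X_s^1,\ldots,X_s^n$. Put $W_i=(T_s^i)^2/v_i$. If $h_n\to0$ and*

$$h_n^4\sum_iW_i^2+h_n^{2a_*}\Big(\sum_iW_i\Big)^2=o_p(1),$$

*then $r_n^*\ge ch_n$ for large $n$.*

**Proof.** Take $J=1$ and $D=\lceil h_n^{-1/\beta}\rceil$, and use the same nuisance prior under both hypotheses. Condition on the predictors. Adding independent noise cannot increase total variation, so we may replace $\Sigma$ by $c\,\mathrm{diag}(v_i)$. With $I_b=c^{-1}\sum_iW_i\phi_b(X_s^i)^2$, the chi-square divergence then satisfies

$$1+\chi^2=\prod_b\cosh(h^2I_b)\le\exp\Big(h^4\sum_bI_b^2\Big).$$

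Given the other predictors, the $X_s^i$ are independent with densities at most $C_0^2$. So the conditional mean of $\sum_bI_b^2$ is at most $C\sum_iW_i^2+CD^{-1}(\sum_iW_i)^2$. Since $h^4/D=h^{2a_*}$, we get $\chi^2=o_p(1)$. Bounded convergence shows that the unconditional total variation distance tends to zero. ∎

Suppose that $G(t)=O(t^{-a})$ with $2<a\le a_*$, and note that $a_*<3$. Apply Lemma 2 with zero nuisance functions and $v_i=1$. Then $\sum W_i=O_p(n)$, and $\sum W_i^2=O_p(n^{4/a})$ by (5.2). Every sequence $h_n=o(n^{-1/a})$ is therefore admissible, which gives

$$\liminf_n n^{1/a}r_n^*>0. \tag{5.3}$$

**Proof of Theorem 1.** Part (i) follows from (2.1), (5.1) and Lemma 1 with $D=\lceil n^{2/(4\beta+1)}\rceil$. Part (ii) then follows from (5.3).

For (iii), fix a small $\eta>0$, and put $\rho=\eta n^{-1/a_*}$ and $D=\lceil\eta^5n^{2/(4\beta+1)}\rceil$. Then $C_1D^{1/4}n^{-1/2}\le\rho/2$. In the rest of this proof, constants may depend on $\eta$.

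Suppose that $\inf_\theta\|\Delta_\theta\|\ge\rho$. By Lemma 1, it suffices to show that $\hat\Theta_2$ misses $\Theta'=\{\theta:\|\Pi_D\Delta_\theta\|<\rho/2\}$ with probability at least $1-\alpha/2$. For $\theta\in\Theta'$, (5.1) gives $\|\Delta_\theta\|\le C\rho$ and

$$\tfrac34\rho^2\le\langle\Delta_\theta,\Delta_\theta-\Pi_D\Delta_\theta\rangle\le C\rho\int|\Delta_\theta|.$$

By the Paley–Zygmund inequality, $|\Delta_\theta|\ge2c_1\rho$ on a set of measure at least $c_1$, for some $c_1>0$. Also, $\Theta'$ has diameter at most $C\rho$. By (A4), it splits into a bounded number of pieces with the following property: for each piece there is a set of measure at least $c_1$ on which $|\Delta_\theta|\ge c_1\rho$ for all $\theta$ in that piece.

Let $l$ be a large constant, and condition on values of the $\mathbf T^i$ for which $|\mathcal I|\ge l$. With probability at least $1-\alpha/4$, each of these sets contains $X_s^i$ for some $i$ of rank at most $l$ with $|\epsilon^i|\le1$. These observations exclude all of $\Theta'$, provided that their $|T_s^i|$ exceed $(z_l+1)/(c_1\rho)=C_2n^{1/a_*}$.

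Now let $t\to\infty$ along a sequence with $t^{a_*}G(t)\to\infty$, and put $n=\lfloor\{t/(2C_2)\}^{a_*}\rfloor$. By (B1), the number of $i\in\mathcal I$ with $|T_s^i|\ge t$ is binomial with mean at least $nG(t)/M\to\infty$. Hence $r_n^*\le\eta n^{-1/a_*}$ for infinitely many $n$. As $\eta$ is arbitrarily small, (iii) follows. ∎

### 5.3. Proof of Theorem 2

**Lemma 3.** *Under the conditions of Theorem 2, let $a<a_*$. If $\inf_\theta\|\Delta_\theta\|\ge\rho=C_3r_n(a)$ with $C_3$ large enough, then $P(\hat\Theta_2=\emptyset)\ge1-\alpha$.*

**Proof.** The uniform empirical distribution function $F_n$ satisfies $P(\sup_uF_n(u)/u\ge y)=1/y$ for $y\ge1$ (Daniels (1945)). By the quantile transformation, with probability at least $1-\alpha/2$,

$$\#\{i:|T_s^i|\ge t\}\le2nG(t)/\alpha\quad\text{for all }t.$$

On this event, for real $1\le l\le n$, any $i\in\mathcal I$ with $|T_s^i|\ge(n/l)^{1/a}$ has rank at most $Cl$. Such an observation excludes $\theta$ if $|\epsilon^i|\le1$ and

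$$|\Delta_\theta(X_s^i)|\ge H(l):=C\{\log(2l)\}^{1/2}(l/n)^{1/a}.$$

Define $N(u)=c_2n^{2/a}u^2$ for $a>2$, and $N(u)=c_2nL^{-a/2}u^a$ for $a\le2$. For small $c_2$, we have $N(u)\le n$ and $H(N(u))\le u$ whenever $u\le2B$ and $N(u)\ge1$. Also $N(r_n(a))\ge c_2$, so $N(\rho/4)\ge1$ for large $C_3$.

For $\nu=0,1,\ldots$, consider the shell $\{\theta:2^\nu\rho\le\|\Delta_\theta\|<2^{\nu+1}\rho\}$. By (A4), it is covered by at most $C$ balls $\{\theta:\|g_\theta-g_{\theta'}\|_\infty\le2^\nu\rho/4\}$ with centers $\theta'$ in the shell. Fix one ball, and put $\Delta=\Delta_{\theta'}$ and $\mathcal X=\{|\Delta|\ge\|\Delta\|/2\}$. On $\mathcal X$, every $\theta$ in the ball has $|\Delta_\theta|\ge|\Delta|/2$. So the whole ball is excluded by any $i\in\mathcal I$ with

$$|\epsilon^i|\le1,\qquad X_s^i\in\mathcal X,\qquad|T_s^i|\ge\{n/N(|\Delta(X_s^i)|/2)\}^{1/a}.$$

By (A2) and (B1), the number of such $i$ is binomial with mean at least $c\int_{\mathcal X}N(|\Delta|/2)$.

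Put $y=\|\Delta\|/r_n(a)$, and note that $\int_{\mathcal X}\Delta^2\ge\frac34\|\Delta\|^2$. For $a>2$ the mean is therefore at least $cy^2$. For $a\le2$, (5.1) shows that it is at least

$$cnL^{-a/2}\|\Delta\|^2\|\Delta\|_\infty^{a-2}\ge cy^{(2a\beta+2)/(2\beta+1)}.$$

The probability that some ball has no such $i$ is thus at most $C\sum_\nu\exp\{-c(2^\nu C_3)^c\}$. This is below $\alpha/2$ for large $C_3$. ∎

**Lemma 4.** *Under* (A1)–(A4)*, if $G(t)=O(t^{-a})$ with $0<a\le2$, then $\liminf_nr_n^*/r_n(a)>0$.*

**Proof.** Set the nuisance functions to zero. In the prior of Section 5.2, take $q=1$ if $a<2$ and $q=\lceil L^2\rceil$ if $a=2$. Choose $J$ so that $\rho/r_n(a)\to0$ arbitrarily slowly. Then $\log D\asymp L$ and $\rho^2\asymp qh^{2+1/\beta}$. With $x_n=nD^{-1}h^aL^{-a/2}$, both cases give

$$qx_n\asymp\{\rho/r_n(a)\}^{(2a\beta+2)/(2\beta+1)}\to0.$$

Put $I_b=\sum_i\{\phi_b(X_s^i)T_s^i/\sigma(\mathbf X^i,\mathbf T^i)\}^2$, and call cell $b$ bad if $h^2I_b>\frac12\log D$. A bad cell has $\sum_iw_i\ge1$, where

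$$w_i=\min\{1,2C_0^2h^2(T_s^i)^2/\log D\}\,1\{X_s^i\in\text{cell }b\}.$$

The tail bound gives $nEw_i^2\le Cx_n$ and $nEw_i\le C\sqrt q\,x_n$. So a cell is bad with probability at most $E(\sum_iw_i)^2\le C(x_n+qx_n^2)$. The probability that one of the $q$ chosen cells is bad therefore tends to zero.

Setting $\omega_b=0$ on bad cells thus changes the mixture by $o(1)$ in total variation. Given the predictors, the modified mixture satisfies

$$1+\chi^2=\prod_{\text{blocks}}\Big[1+J^{-2}\sum_{b\text{ not bad}}\{\cosh(h^2I_b)-1\}\Big]\le(1+\sqrt D/J)^q\le e^{q^2/\sqrt D}\to1.$$

Hence $r_n^*\ge\rho/2$ for large $n$, which proves the lemma. ∎

**Proof of Theorem 2.** For $a\ge a_*$, apply Theorem 1. For $a<a_*$, the level is controlled by (2.1) and Lemma 1, and the power by Lemma 3. The lower bounds are (5.3) and Lemma 4. ∎

### 5.4. Proof of Theorem 3

Throughout, the conditions of Theorem 3 hold and $a<a_*$. Note that $n\delta_n^{\bar a+1/\gamma}=1$. For $a<2$ we have $m_n=\delta_n^{-1/\gamma}$, and $\gamma\ge\beta$ gives

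$$\delta_nm_n^{-1/2}=n^{-(2\gamma+1)/(2a\gamma+2)}\le r_n(a). \tag{5.4}$$

For the lower bound, we show that a smooth random nuisance function acts on the extreme observations like independent noise. The difficulty is that extreme observations with nearby $X_j$ can be combined to cancel $f_j$.

**Lemma 5.** *If $m_n>1$ and $\kappa>2$, then $r_n^*\ge n^{-o(1)}\min(n^{-1/a_*},\tau_n)$.*

**Proof.** *Step 1: the prior.* Fix a small $\eta>0$, and put $\delta=n^{-\eta}\delta_n$ and $K=\lfloor(\delta L)^{-1/\gamma}\rfloor$. Then

$$\lambda:=nK^{-1}E\min(1,\delta^2|\mathbf T|^2)\le n^{-c}.$$

For $0\le b<K$, let window $b$ be $\{x:Kx-b\in[-1,2]\}$. A sum of independent $[0,1]$-valued variables with total mean $\mu$ exceeds $\ell$ with probability at most $(e\mu/\ell)^\ell$. So, for a large fixed integer $\ell$, with probability tending to one,

$$\sum_{i:\,X_j^i\in\text{window }b}\min\{1,\delta^2(T_j^i)^2\}\le\ell\quad\text{for all }j\ne s\text{ and all }b. \tag{5.5}$$

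Let $\xi$ be a smooth function that equals one on $[0,1]$ and is supported in $[-1,2]$. With independent standard normal $\zeta_{jbl}$, put

$$f_j(x)=\delta\sum_b\sum_{l=0}^\ell\zeta_{jbl}\,\xi(Kx-b)(Kx-b)^l.$$

Its Hölder norm is at most $C\delta K^\gamma\max|\zeta_{jbl}|=o_p(1)$.

*Step 2: a diagonal bound for $\Sigma$.* For $\mathbf z\in\mathbb R^n$,

$$\mathbf z^\top\Sigma\mathbf z\ge c|\mathbf z|^2+\sum_{j,b,l}S_{jbl}^2,\qquad S_{jbl}=\sum_iz_i\,\delta T_j^i\,\xi(u_i)u_i^l,$$

where $u_i=KX_j^i-b$. Call $i$ *heavy* for $j$ if $\delta|T_j^i|>1$, and put

$$\pi_{ij}=\prod_{i'\ne i,\ i'\text{ heavy for }j}\min(1,K|X_j^{i'}-X_j^i|).$$

Assume (5.5). Let $i$ be heavy for $j$, and choose $b$ so that $u_i\in[0,1]$. Let $Q(u)=\prod(u-u_{i'})$, where the product runs over the other heavy indices in window $b$. This polynomial has degree at most $\ell$ and bounded coefficients, and $|Q(u_i)|\ge\pi_{ij}$.

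Combine the $S_{jbl}$, $0\le l\le\ell$, with the coefficients of $Q$. This removes the other heavy indices. By (5.5) and the Cauchy–Schwarz inequality for the remaining terms,

$$z_i^2\delta^2(T_j^i)^2\pi_{ij}^2\le C\sum_lS_{jbl}^2+C\sum_{i':\,X_j^{i'}\in\text{window }b}z_{i'}^2.$$

Each window has at most $\ell$ heavy indices, and the windows have bounded overlap. For an index that is not heavy, the left side is at most $z_i^2$. Summing over $i$ and $j$ gives

$$\Sigma\succeq c\,\mathrm{diag}(v_i),\qquad v_i=\max\Big\{1,\ \max_{j\ne s}\delta^2(T_j^i)^2\pi_{ij}^2\Big\}.$$

*Step 3: the tail of $W_i=(T_s^i)^2/v_i$.* Condition on $\mathbf X^i$ and on all other observations. The $\pi_{ij}$ are then fixed. The variables $t_s=T_s^i$ and $y_j=T_j^i/|T_s^i|$, $j\ne s$, have joint density at most

$$C|t_s|^{-a-1}\prod_{j\ne s}(1+|y_j|)^{-(a+d)/(d-1)}.$$

The event $W_i^{1/2}>w$ requires $|t_s|>w$ and $|y_j|<(w\delta\pi_{ij})^{-1}$ for all $j\ne s$. For any $0\le\nu<1$, its conditional probability is therefore at most

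$$Cw^{-a}\prod_{j\ne s}\min\{1,(w\delta\pi_{ij})^{-1}\}\le Cw^{-a}\prod_{j\ne s}(w\delta\pi_{ij})^{-\nu}.$$

Now $\int_0^1\min(1,K|x-x'|)^{-\nu}dx'\le1+C/K$. Independence of the observations and (A2) give

$$E\prod_{j\ne s}\pi_{ij}^{-\nu}\le\{1+CK^{-1}P(\delta|\mathbf T|>1)\}^n\le e^{C\lambda}\le C.$$

Thus, for each $\kappa'\in[a,a+d-1)$,

$$P(W_i^{1/2}>w)\le C\delta^a(w\delta)^{-\kappa'},\qquad w>0. \tag{5.6}$$

*Step 4: conclusion.* Take $\max(a,2)<\kappa'<\kappa$. By (5.2), $\sum W_i^2=O_p(w_n^4)$ with $w_n=\delta^{-1}(n\delta^a)^{1/\kappa'}$. Using (5.6) with exponent $a$ for $1\le w\le1/\delta$, and with exponent $\kappa'$ for larger $w$, gives $EW_i\le CL\delta^{\bar a-2}$. Apply Lemma 2, and then let $\eta\downarrow0$ and $\kappa'\uparrow\kappa$. We obtain

$$r_n^*\ge n^{-o(1)}\min\{\tau_n,(n\delta_n^{\bar a-2})^{-1/a_*}\}.$$

For $a\ge2$ this is the claim. For $a<2$ the minimum is $\tau_n$, because $\kappa\le4$ and $\gamma\ge\beta$ give

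$$\tau_n^{a_*}\le\delta_n^{\{1+1/(4\gamma)\}\{2+1/(2\gamma)\}}\le\delta_n^{2+1/\gamma}=(n\delta_n^{a-2})^{-1}.\qquad∎$$

For the upper bound we first estimate the nuisance functions under the null hypothesis. Put $\bar\delta=\delta_nL^{2\gamma+1}$.

**Lemma 6.** *There are estimators, based on half the sample, such that $\max_{j\ne s}\|\hat f_j-f_j\|_\infty\le\bar\delta$ with probability tending to one, uniformly over the models with $f_s=0$.*

**Proof.** Let $t_0=1$ if $a\ge2$, and $t_0=1/\delta_n$ otherwise. For a small constant $c_3$, let $\mathcal I_j$ contain the indices of the half-sample with $|T_j^i|\ge t_0$ and $\max_{l\ne j}|T_l^i|\le c_3|T_j^i|$. Let $\mathcal S_j$ be the least squares smoother, based on $\{X_j^i:i\in\mathcal I_j\}$, that fits a polynomial of degree less than $\gamma$ on each of $\lceil\delta_n^{-1/\gamma}L^{-2}\rceil$ equal cells.

By (B2) and Chernoff's bound, with probability tending to one every cell contains at least $cL^2(t_0\delta_n)^{-2}$ of these points. Given the $\mathbf T^i$ and the cell memberships, their rescaled positions are independent with densities at least $C_0^{-2}$. By Hoeffding's inequality, with probability tending to one all normalized Gram matrices are bounded below by a constant that does not depend on $c_3$.

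On these events, the smoothing weights in a cell with $N$ points are at most $C_4/N$ in absolute value, with $C_4$ not depending on $c_3$. Choose $c_3=1/(2dC_4)$. The backfitting equations

$$\hat f_j=\mathcal S_j\Big[\Big\{Y^i-\sum_{l\ne j,s}\hat f_l(X_l^i)T_l^i\Big\}\Big/T_j^i\Big],\qquad j\ne s,$$

then define a contraction with factor $1/2$ in the supremum norm. Take its fixed point, and set $\hat f_j=0$ if the events above fail.

The error of the fixed point is at most twice the largest error of the $\mathcal S_j$ applied with the true $f_l$. For these, the bias is at most $C\delta_nL^{2\gamma}$. Each rescaled polynomial coefficient has a Gaussian error with standard deviation at most $C\delta_n/L$. A union bound over the cells completes the proof. ∎

**Lemma 7.** *For each $\theta$ there is a test of $f_s=g_\theta$ with type I error $o(1)$, and with type II error at most $Ce^{-cL^2}$ whenever*

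$$\|\Delta_\theta\|\ge L^{C}\max\{r_n(a),\tau_n\}. \tag{5.7}$$

*Both bounds are uniform in $\theta$ and the $f_j$.*

**Proof.** Subtract $g_\theta(X_s^i)T_s^i$ from the responses and write $\Delta=\Delta_\theta$. Compute the $\hat f_j$ of Lemma 6 from the first half of the sample, and condition on that half. On the second half, the residuals are

$$R^i=\mathbf e(\mathbf X^i)^\top\mathbf T^i+\sigma(\mathbf X^i,\mathbf T^i)\epsilon^i,$$

where $e_s(\mathbf x)=\Delta(x_s)$ and $e_j(\mathbf x)=(f_j-\hat f_j)(x_j)$ for $j\ne s$. Under the alternative we assume nothing about these $e_j$.

*Step 1: spot checks.* Reject if

$$|R^i|>L+\bar\delta\sum_{j\ne s}|T_j^i|\quad\text{for some }i. \tag{5.8}$$

By Lemma 6, this rule has type I error $o(1)$.

For the power, fix $\mathbf x$ with $\Delta(x_s)\ne0$ and put $u=4L/|\Delta(x_s)|$. An observation at $\mathbf x$ triggers (5.8) if $u\le|t_s|\le2u$, if $|t_j|\le\min\{u,L/(d\bar\delta)\}$ for $j\ne s$, and if $\epsilon$ and all $d$ products $e_jt_j$ are nonnegative. Integrating the design density over this region shows that (5.8) has the required power unless

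$$n\int|\Delta|^a\min(1,|\Delta|/\bar\delta)^{d-1}\le L^{a+2}. \tag{5.9}$$

Assume (5.9), and write $\lesssim$ for inequality up to a power of $L$. Suppose that at least half of $\|\Delta\|^2$ comes from $\{|\Delta|>\bar\delta\}$. For $a\ge2$, Jensen's inequality gives $\|\Delta\|\lesssim n^{-1/a}$. For $a<2$, we get $\|\Delta\|^2\lesssim\|\Delta\|_\infty^{2-a}/n$, and (5.1) gives $\|\Delta\|\lesssim r_n(a)$. Both conclusions contradict (5.7). Hence

$$\int_{|\Delta|\le\bar\delta}\Delta^2\ge\|\Delta\|^2/2. \tag{5.10}$$

In particular $\|\Delta\|\lesssim\delta_n$, so (5.7) forces $m_n=n\delta_n^a>1$. By (5.9), (5.10) and Jensen's inequality,

$$\|\Delta\|\lesssim\delta_nm_n^{-1/\max(a+d-1,\,2)}.$$

This contradicts (5.7) if $a+d-1\le4$, where we use (5.4) when $a+d-1<2$. It remains to treat the case $a+d>5$ and $m_n>1$, in which we add a second rule.

*Step 2: squared residuals.* Let $\psi$ be the density of $(\mathbf X,\mathbf T)$, and put $\bar m=n\bar\delta^a$. Choose a bounded function $w$, supported on $[1,2]^d$, such that $\int w(\mathbf u)(\mathbf v^\top\mathbf u)^2d\mathbf u=v_s^2$ for all $\mathbf v$. It exists because the monomials $u_ju_l$, $j\le l$, are linearly independent on the cube. Let $V$ be the average over the second half of

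$$\frac{\bar\delta^{\,d}\,w(\bar\delta\mathbf T^i)}{\psi(\mathbf X^i,\mathbf T^i)}\Big[\min\{(R^i)^2,L^6\}-\sigma^2(\mathbf X^i,\mathbf T^i)\Big].$$

We also reject if $V>2L^8\bar m^{-1/2}$.

The summands are bounded by $CL^6\bar\delta^{-a}$ and are nonzero with probability at most $C\bar\delta^a$. Bernstein's inequality gives $|V-EV|\le L^8\bar m^{-1/2}$, except with probability at most $2e^{-cL^2}$.

Put $\mathcal B=\{\mathbf x:|\mathbf e(\mathbf x)|>L^2\bar\delta\}$. Outside $\mathcal B$, the truncation at $L^6$ acts only if $|\epsilon^i|>L^3/2$. Therefore

$$EV=\bar\delta^{-2}\int_{\mathcal B^c}\Delta(x_s)^2\,d\mathbf x+O(L^6|\mathcal B|+n^{-1}). \tag{5.11}$$

Under the null hypothesis, $\mathcal B$ is empty with probability tending to one, so the type I error remains $o(1)$.

Under the alternative, let $\mathbf x\in\mathcal B$. Then $|\mathbf e(\mathbf x)^\top\mathbf t|\ge cL^2$ on at least half of the cube $\bar\delta^{-1}[1,2]^d$, while the threshold in (5.8) is at most $L+2d$ there. Thus (5.8) has the required power unless $\bar m|\mathcal B|\le L^2$. In that case, (5.10) and (5.11) give

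$$EV\ge\|\Delta\|^2/(2\bar\delta^2)-CL^8/\bar m.$$

Here $\tau_n=\delta_nm_n^{-1/4}$, so (5.7) makes the right side larger than $3L^8\bar m^{-1/2}$. The second rule then has the required power. ∎

**Proof of Theorem 3.** The case $a\ge a_*$ is covered by Theorem 1, so let $a<a_*$.

By (5.3) and Lemma 4, which do not use (B1), we have $r_n^*\ge cr_n(a)$. If $m_n=1$, then $a>2$ and $\tau_n\le n^{-1/a}=r_n(a)$. If $\kappa\le2$, then $\tau_n\le r_n(a)$ by (5.4). In all other cases Lemma 5 supplies the rest of the lower bound.

For the upper bound, take an $n^{-1-2/a}$-net of $\Theta$ of polynomial size. Reject $H_0$ if the test of Lemma 7 rejects at every point of the net. Since $\max_i|\mathbf T^i|\le n^{2/a}$ with probability tending to one, each null law is within $o(1)$ in total variation of the law at a net point. So the level tends to zero. By a union bound, the power tends to one at separation $L^C\max\{r_n(a),\tau_n\}$. Choosing the better of this test and the one in Theorem 1(i) gives the result. ∎

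**Proof of Corollary 1.** For $a\ge a_*$ the oracle property holds by Theorem 1. For $a<a_*$, the rate $r_n(a)$ is polynomially smaller than Ingster's rate, so the property holds exactly when $\tau_n\le n^{o(1)}r_n(a)$.

Let $2<a<a_*$. If $a\ge2+1/\gamma$, then $\tau_n=\delta_n\le n^{-1/a}$. Otherwise $m_n$ is a positive power of $n$ and $\tau_n=n^{-1/a}m_n^{1/a-1/\kappa}$, with $\kappa>a$. This proves (i), and also (ii) for $a>2$.

For $a\le2$ and $\gamma=\beta$, we have $\tau_n=\delta_n^{1+1/(\beta\kappa)}$ and $r_n(a)=n^{o(1)}\delta_n^{1+1/(2\beta)}$. The property therefore fails exactly when $\kappa>2$, that is, when $a>3-d$. ∎

## References

Breusch, T. S. and Pagan, A. R. (1979). A simple test for heteroscedasticity and random coefficient variation. *Econometrica* **47**, 1287-1294.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32**, 189-218.

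Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183**, 405-435.

Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* **40**, 145-180.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124-152.

Fan, J. and Jiang, J. (2005). Nonparametric inferences for additive models. *J. Amer. Statist. Assoc.* **100**, 890-907.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29**, 153-193.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econom. Theory* **18**, 1139-1171.

Hastie, T. J. and Tibshirani, R. J. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55**, 757-796.

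Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**, 271-298.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I, II, III. *Math. Methods Statist.* **2**.

Ingster, Y. I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. *Math. Methods Statist.* **18**, 241-269.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Jamieson, K., Haas, D. and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

Lee, Y. K., Mammen, E. and Park, B. U. (2012). Projection-type estimation for varying coefficient regression models. *Bernoulli* **18**, 177-205.

Park, B. U., Hwang, J. H. and Park, M. S. (2011). Testing in nonparametric varying coefficient additive models. *Statist. Sinica* **21**, 749-778.

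Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Yang, L., Park, B. U., Xue, L. and Härdle, W. (2006). Estimation and testing for varying coefficients in additive models with marginal integration. *J. Amer. Statist. Assoc.* **101**, 1212-1227.
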